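# Paraboloids Overestimate the Growth Rate by Less than a Factor Two for Minimal Linear Systems with a Norm-Bound Integral Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Rousse, Garoche and Henrion enclose the reachable set of a linear system with an integral quadratic constraint in scaled Riccati paraboloids, even when the system is unstable. We ask whether these paraboloids grow at the right exponential rate. We treat unstable minimal systems with a norm-bound constraint, no known input, and a bounded initial set around the origin. The intersection of all the paraboloids grows exactly at the complex spectral value set abscissa $\alpha$. The reachable set grows at a rate $\beta$ with $\alpha/2<\beta\le\alpha$, and the constant $1/2$ is optimal, already with two states. The two rates are equal if and only if the real and complex abscissas are equal. We also give an explicit lower bound on $\beta/\alpha$, which is asymptotically exact at a stability threshold with a single resonance peak. For more general constraints, the intersection can grow exponentially while the reachable tube stays bounded.

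## 1. Introduction

We study the long-time behavior of the reachable set of an unstable Linear Time-Invariant (LTI) system subject to an Integral Quadratic Constraint (IQC) that holds at every time. The running integral is an energy reserve, which the disturbance may spend but may not overdraw.

In [1], this set is enclosed in paraboloids governed by a Differential Riccati Equation (DRE). A scaling function, which is a multiplier for the constraint on the reserve, removes the finite escape time of the DRE. This gives bounds on every horizon for unstable systems. On long horizons, the quality of such a bound depends on its exponent. We therefore compare the exponent of the reachable set with the one obtained from all scaling functions together.

The two can differ for the following reason. A paraboloid cannot distinguish one trajectory from two trajectories that share a reserve. Two oscillations in quadrature need no reserve, since one produces energy while the other consumes it. A single real oscillation must usually store energy during part of each period, and stored energy does not grow.

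**Related work.** Theorem 3 of [1] states that the intersection of all the paraboloids is the reachable set, under two assumptions on the boundary of this intersection. We neither use nor examine these assumptions. We show that the equality itself fails for all large times on an open set of systems.

For deciding stability, losslessness of IQC tests is classical [2, 3]. Exponentially weighted IQCs give upper bounds on rates [4] and on reachable sets [5]. The closest converse result is due to Van Scoy and Lessard [6]. In discrete time, and under technical conditions, they construct worst-case trajectories at the stability threshold, including for one hard IQC. For other rates they weight the constraint. Here the constraint remains unweighted, and the weighted test turns out to be lossy beyond the threshold.

Real and complex spectral value sets [7, 8, 9] give elementary lower and upper bounds on the rate. These bounds are not within any constant factor, since the real abscissa can be negative while the complex one is positive.

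Three of our ingredients have earlier counterparts. Realizing a complex natural frequency with a reactive load goes back to Desoer and Kuh [10]. For scalar systems, the comparison between the quantities $\tau$ and $\nu$ below is the phase change rate inequality of Hara, Kao, Khong, Iwasaki and Hori [11]. Our pairs of trajectories are rank-two instances of covariance representations [12, 13]. We know of no earlier constant-factor bound on the rate, nor of a characterization of equality.

**Contributions.** Under the assumptions of Sections 1.2 and 1.3, we obtain the following results.

- We determine the rate of the intersection of all the paraboloids. A constant scaling attains it (Theorem 1).
- For unstable systems, the true rate is more than half of this rate, in every dimension (Theorem 2). The constant is optimal (Corollary 1).
- We characterize equality of the rates (Theorem 3). We also find the limit of their ratio at a stability threshold with a single peak (Theorem 4). Both results cover arbitrary valid disturbances, including those produced by nonlinear or time-varying feedback.

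**Outline.** Section 2 treats the paraboloids. Section 3 bounds the true rate from below, and Section 4 bounds it from above. Section 5 shows that the factor two is sharp and that the norm-bound assumption cannot be dropped.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|y|_X^2=y^\top Xy$. For complex vectors, $v^*$ is the conjugate transpose and $v^\top$ is the transpose *without* conjugation. The largest real part of an eigenvalue of $A$ is $\operatorname{sa}(A)$. The principal argument is $\operatorname{Arg}$. Let $\mathcal Z_+=\mathbb R^n\times[0,\infty)$. The letters $c,c_1,c_2$ denote positive constants that do not depend on time.

### 1.2 System

We take the system of [1] with its known input set to zero:
$$
\dot x=Ax+Bw,\qquad \dot x_q=\sigma(x,w)=x^\top M_xx+2x^\top M_{xw}w+w^\top M_ww, \tag{1}
$$
where all data are real and $M_w\prec0$. A *trajectory* is a solution $z=(x,x_q)$ with $w$ locally square integrable. It is *valid* if $x_q\ge0$ throughout.

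The substitution $w=(-M_w)^{-1/2}w'-M_w^{-1}M_{xw}^\top x$ changes neither the trajectories nor the paraboloids of [1]. After renaming $A$, $B$ and $w$, we may therefore take
$$
\sigma(x,w)=x^\top Qx-|w|^2,\qquad Q=M_x-M_{xw}M_w^{-1}M_{xw}^\top .
$$

**Assumption 1 (Minimal system with a norm bound).** $Q=C^\top C$, the pair $(A,B)$ is controllable, and the pair $(C,A)$ is observable.

The condition $Q\succeq0$ means that at every $x$ some disturbance does not drain the reserve. Assumption 1 is in force in Sections 2–4.

Let $G(s)=C(sI-A)^{-1}B$. For $\mathbb K=\mathbb R$ or $\mathbb C$, the spectral value set abscissa is
$$
\alpha_{\mathbb K}=\max\{\operatorname{sa}(A+B\Delta C):\ \Delta\text{ has entries in }\mathbb K,\ \|\Delta\|\le1\}.
$$
Both abscissas are continuous in $(A,B,C)$. We put $\alpha=\max(\alpha_{\mathbb C},0)$ and call the system *unstable* if $\alpha>0$.

### 1.3 Paraboloids

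Let $\hat x=(x^\top,1)^\top$. The initial paraboloid is
$$
\mathcal P_0=\{z:\hat x^\top\hat E_0\hat x+x_q\le0\},\qquad 
\hat E_0=\begin{bmatrix}E_0&-f_0\\-f_0^\top&g_0\end{bmatrix}.
$$
We always assume $E_0\succ0$ and $g_0<0$. Thus $\mathcal P_0\cap\mathcal Z_+$ is a bounded neighborhood of the origin in $\mathcal Z_+$. The reachable set $\mathcal R(t)$ consists of the endpoints of valid trajectories on $[0,t]$ that start in $\mathcal P_0$.

Put $\hat A=\operatorname{diag}(A,0)$, $\hat B=(B^\top,0)^\top$ and $\hat Q=\operatorname{diag}(Q,0)$. A *scaling* consists of a number $\gamma_0\ge1$ and a locally square integrable function $\gamma\ge0$. The equations of [1, Section 3.1] are the blocks of the DRE
$$
\dot{\hat E}=-\hat E\hat A-\hat A^\top\hat E-\hat Q-\hat E\hat B\hat B^\top\hat E+\gamma\hat E,\qquad \hat E(0)=\gamma_0\hat E_0. \tag{2}
$$
The value function is $h_t(z)=\hat x^\top\hat E(t)\hat x+x_q$, and the paraboloid at time $t$ is $\{h_t\le0\}$. Along any trajectory, completing the square gives
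$$
\frac{d}{dt}h_t(z(t))=\gamma\,(h_t(z)-x_q)-|w-\hat B^\top\hat E\hat x|^2. \tag{3}
$$
Let $\Pi^\cap(t)$ be the set of $z\in\mathcal Z_+$ with $h_t(z)\le0$ for every scaling such that (2) has a solution on $[0,t]$.

### 1.4 Problem Statement

Define the radii
$$
r(t)=\sup_{z\in\mathcal R(t)}(|x|^2+x_q)^{1/2},\qquad r^\cap(t)=\sup_{z\in\Pi^\cap(t)}(|x|^2+x_q)^{1/2}.
$$

**Problem 1.** Find the exponential rate of $r^\cap$.

**Problem 2.** Determine how much smaller the rate of $r$ can be, and when the two rates are equal.

Theorem 1 solves Problem 1. Theorems 2 and 3 and Corollary 1 solve Problem 2.

## 2. Growth Rate of the Paraboloids

A stationary Riccati solution gives an upper bound on $r^\cap$. We obtain a matching lower bound from two trajectories that share their reserve and merge at the final time.

### 2.1 Stationary Solution

A point $s$ outside the spectrum of $A$ is an eigenvalue of $A+B\Delta C$ for some complex contraction $\Delta$ exactly when $\|G(s)\|\ge1$. By minimality, each eigenvalue of $A$ is a pole of $G$. Hence $A-\alpha I$ is Hurwitz and $\|G(\alpha+i\omega)\|\le1$ for all real $\omega$. If $\alpha_{\mathbb C}\ge0$, equality holds for some $\omega\ge0$.

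The nonstrict bounded real lemma [14] states that this norm bound, with $A-\alpha I$ Hurwitz and $(A,B)$ controllable, gives a real symmetric solution of
$$
A^\top X+XA-2\alpha X+C^\top C+XBB^\top X=0. \tag{4}
$$
Fix any such $X$. It dominates the observability Gramian of $(C,A-\alpha I)$, so $X\succ0$. Define
$$
F=A-\alpha I+BB^\top X,\qquad V=|x|_X^2+x_q,\qquad v=w-B^\top Xx .
$$
Along any trajectory,
$$
\dot x=(\alpha I+F)x+Bv,\qquad \dot V=2\alpha|x|_X^2-|v|^2. \tag{5}
$$
Let $S(t)$ be the supremum of $V(t)^{1/2}$ over valid trajectories with $V(0)\le1$.

**Property 1.** The limit $\beta=\lim_{t\to\infty}t^{-1}\log r(t)$ exists and does not depend on $\mathcal P_0$. It satisfies
$$
\max(0,\alpha_{\mathbb R})\le\beta\le\alpha,\qquad S(t)\ge e^{\beta t},\qquad r(t)\ge ce^{\beta t}.
$$
Every valid trajectory on $[0,\infty)$ satisfies $\limsup_{t\to\infty} t^{-1}\log|x(t)|\le\beta$.

*Proof.* Valid trajectories satisfy $\dot V\le2\alpha V$, and the constant trajectory $(0,1)$ is valid. So $1\le S(t)\le e^{\alpha t}$.

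The map $(x,x_q,w)\mapsto(\lambda x,\lambda^2x_q,\lambda w)$ preserves validity. It follows that $S(t+t')\le S(t)S(t')$ and $c_1S\le r\le c_2S$. Fekete's lemma gives the limit, with $\beta=\inf_{t>0}t^{-1}\log S(t)$.

The last claim follows from $V(t)\le S(t)^2V(0)$. Applying it to $w=\Delta Cx$, with $\Delta$ a real contraction, gives $\alpha_{\mathbb R}\le\beta$. ∎

### 2.2 Peaks

**Definition 1 (Peak).** A *peak* is a pair $(\omega,\eta)$, with $\omega\ge0$ and $\eta$ a nonzero complex vector, such that $|G(\alpha+i\omega)\eta|=|\eta|$. We write
$$
s_0=\alpha+i\omega,\qquad \xi=(s_0I-A)^{-1}B\eta,\qquad\zeta=C\xi .
$$
When $\omega>0$, we also set
$$
\tau=-\zeta^*G'(s_0)\eta,\qquad \nu=\frac{|\eta^\top\eta-\zeta^\top\zeta|}{2\omega}. \tag{6}
$$

Peaks exist when $\alpha_{\mathbb C}\ge0$. They are given by a rightmost point of the complex spectral value set, which can be computed as in [9], and a singular vector of $G$ at that point. For scalar $G$ with $G(s_0)=e^{i\phi}$ and $|\eta|=1$, the number $\tau$ is the group delay and $\nu=|\sin\phi|/\omega$.

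**Property 2.** The peaks are exactly the pairs $(\omega,B^\top X\xi)$ with $\omega\ge0$, $\xi\ne0$ and $F\xi=i\omega\xi$. At a peak,
$$
\xi^*X(s_0I-A)=\zeta^*C. \tag{7}
$$
If $\omega>0$, then $\tau=\xi^*X\xi$, $\nu=|\xi^\top X\xi|$, and $0\le\nu<\tau$.

*Proof.* Suppose $s_0\xi=A\xi+B\eta$. Multiplying (4) by $\xi^*$ and $\xi$ gives
$$
|\eta|^2-|C\xi|^2=|\eta-B^\top X\xi|^2 .
$$
Since $s_0$ is not an eigenvalue of $A$, this proves the first claim in both directions.

At a peak, applying (4) to $\xi$ gives $A^\top X\xi+C^\top\zeta=\bar s_0X\xi$, which is (7). Hence $\xi^*X\xi=\zeta^*C(s_0I-A)^{-2}B\eta=\tau$. Multiplying (4) by $\xi^\top$ and $\xi$ gives $2i\omega\,\xi^\top X\xi=\eta^\top\eta-\zeta^\top\zeta$.

The Cauchy–Schwarz inequality now yields $\nu\le\tau$, with equality only if $\xi$ and $\bar\xi$ are parallel. They are not, since they are eigenvectors of $F$ for the distinct eigenvalues $\pm i\omega$. ∎

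### 2.3 Pairs of Trajectories

The next property does not use Assumption 1. With two equal trajectories, it is the inclusion $\mathcal R(t)\subseteq\Pi^\cap(t)$ of [1].

**Property 3.** Let $z^1,z^2$ be trajectories on $[0,T]$ starting in $\mathcal P_0\cap\mathcal Z_+$. Suppose that $\bar x_q=(x_q^1+x_q^2)/2$ is nonnegative on $[0,T]$ and that $x^1(T)=x^2(T)$. Then $(x^1(T),\bar x_q(T))\in\Pi^\cap(T)$.

*Proof.* Fix a scaling for which (2) is solvable on $[0,T]$. Let $\bar h(t)$ be the mean of $h_t(z^1(t))$ and $h_t(z^2(t))$. Then $\bar h(0)\le(1-\gamma_0)\bar x_q(0)\le0$, and (3) gives $\dot{\bar h}\le\gamma\bar h$. Therefore $h_T(x^1(T),\bar x_q(T))=\bar h(T)\le0$. ∎

To merge two trajectories we use null controllability with vanishing energy [15]. It states that if $(A',B)$ is controllable and $\operatorname{sa}(A')\le0$, then every state can be steered to zero, in some finite time, by an input of arbitrarily small $L_2$ norm.

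**Lemma 1.** Let $x^1(0)\ne0$ and $x^2(0)$ be given. There are $L>0$ and disturbances $w^1,w^2$ such that $x^1(L)=x^2(L)\ne0$ and
$$
J(t)=\int_0^t\big(\sigma(x^1,w^1)+\sigma(x^2,w^2)\big)\,dt'\ge0\qquad(0\le t\le L).
$$

*Proof.* Take $w^1=w^2=0$ on $[0,1]$. Observability gives $J(1)>0$.

Let $l^*$ be a left eigenvector of $A$ whose eigenvalue has real part $\operatorname{sa}(A)$. On $[1,2]$, keep $w^2=0$. By controllability, we can choose $w^1$ there with energy less than $J(1)/2$ and with $l^*x^1(2)\ne0$. Restart the clock at time $2$, with a remaining reserve $J_0>0$.

From now on take $w^1=0$, so that $|x^1(t)|\ge c_1e^{\operatorname{sa}(A)t}$. With $a_0=\max(0,\operatorname{sa}(A))$, we have
$$
J_0+\int_0^t|Cx^1|^2\ge c_2e^{2a_0t}\qquad(t\ge0).
$$
This is clear if $a_0=0$ or $t\le1$. Otherwise it follows from the observability bound $\int_{t-1}^t|Cx^1|^2\ge c|x^1(t-1)|^2$.

Choose $\tilde w$, of energy at most $c_2$, that steers $x^2(0)-x^1(0)$ to zero for the pair $(A-a_0I,B)$. Then $w^2=e^{a_0t}\tilde w$ merges $x^2$ with $x^1$. It satisfies $\int_0^t|w^2|^2\le c_2e^{2a_0t}$, so the reserve stays nonnegative. ∎

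### 2.4 Rate of the Intersection

**Theorem 1 (Solution to Problem 1).** Under Assumption 1,
$$
c_1e^{\alpha t}\le r^\cap(t)\le c_2e^{\alpha t}\qquad(t\ge0).
$$
One paraboloid with $\gamma\equiv2\alpha$ gives the upper bound. If the system is unstable, then for all large $t$ the set $\Pi^\cap(t)$ contains a point with $|x|\ge c_1e^{\alpha t}$.

*Proof.* Take $\gamma\equiv2\alpha$. By (4), $\hat X(t)=\operatorname{diag}(X,-ke^{2\alpha t})$ solves the differential equation in (2) for every $k$. Choose $\gamma_0\ge1$ with $\gamma_0E_0\succ X$, and then $k>0$ with $N_0=\gamma_0\hat E_0-\hat X(0)\succeq0$.

With $\hat F=\operatorname{diag}(F,-\alpha)$, the difference $N=\hat E-\hat X$ satisfies $\dot N=-N\hat F-\hat F^\top N-N\hat B\hat B^\top N$. Its solution is
$$
N(t)=Y(t)^\top\Big(I+\int_0^tY\hat B\hat B^\top Y^\top\Big)^{-1}Y(t),\qquad Y(t)=N_0^{1/2}e^{-\hat Ft}.
$$
It exists for all $t\ge0$ and is positive semidefinite. Hence $h_t\le0$ implies $V\le ke^{2\alpha t}$, which proves the upper bound.

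Since $(0,-g_0)\in\mathcal R(t)$, the lower bound needs proof only for $\alpha>0$ and large $t$. Take a peak, scaled so that $\operatorname{Re}\xi\ne0$. Let $L$ be given by Lemma 1 for the states $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Choose $\varepsilon>0$ such that $(x,0)\in\mathcal P_0$ whenever $|x|\le\varepsilon|\xi|$.

For $T\ge L$, put $\lambda=\varepsilon e^{-i\omega(T-L)}$ and define, on $[0,T-L]$,
$$
x^1+ix^2=\lambda e^{s_0t}\xi,\qquad w^1+iw^2=\lambda e^{s_0t}\eta,\qquad x_q^1(0)=x_q^2(0)=0 .
$$
Because $|\zeta|=|\eta|$, the mean reserve stays zero. At time $T-L$ the two states are $\varepsilon e^{\alpha(T-L)}$ times $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Continue with the disturbances of Lemma 1, multiplied by the same factor. Property 3 gives the required point of $\Pi^\cap(T)$. ∎

## 3. Growth Rate of the Reachable Set

We now bound $\beta$ from below. A static real feedback reduces the system to a scalar loop. Closing this loop with first-order lossless filters shows that a certain rational function avoids the negative real axis on $\operatorname{Re}s>\beta$. The Poisson formula for its argument then bounds $\alpha-\beta$.

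### 3.1 Reduction to a Scalar Loop

The following fact is standard in the study of real perturbations [8].

**Property 4.** Let $\eta,\zeta$ be complex vectors with $|\eta|=|\zeta|$ and $\eta^\top\eta=\zeta^\top\zeta$. There is a real contraction $D$ with $D\zeta=\eta$ and $D^\top\eta=\zeta$.

*Proof.* The pairs $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ and $(\operatorname{Re}\eta,\operatorname{Im}\eta)$ have the same Gram matrix. Take the resulting isometry between their spans, and extend it by zero on the orthogonal complement. ∎

**Property 5.** If an unstable system has a peak with $\omega=0$, or with $\omega>0$ and $\nu=0$, then $\alpha_{\mathbb R}=\beta=\alpha$.

*Proof.* If $\omega=0$, the matrix $G(s_0)$ is real and we may choose $\eta$ real. In both cases $\eta^\top\eta=\zeta^\top\zeta$. Property 4 gives a real contraction with $(A+BDC)\xi=s_0\xi$. Property 1 concludes. ∎

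**Lemma 2.** Suppose $\beta<\alpha$. Take a peak, so that $\omega>0$ and $\nu>0$, and put $K=\tau/\nu$. There is a rational function $W$ with real coefficients that maps $\{\operatorname{Re}s>\beta\}$ into $\mathbb C\setminus(-\infty,0]$ and satisfies
$$
W(s_0)=is_0,\qquad \frac{W'(s_0)}{W(s_0)}=\frac1{s_0}-\frac{iK}{\omega}. \tag{8}
$$

*Proof.* Choose $a\in\mathbb C$ with $2a^2=\eta^\top\eta-\zeta^\top\zeta$, and let $b=-ia$. Then $|a|^2=\omega\nu$. Property 4 applies to the augmented vectors and gives a real contraction
$$
D=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{bmatrix},\qquad 
D\begin{bmatrix}\zeta\\a\end{bmatrix}=\begin{bmatrix}\eta\\b\end{bmatrix},\qquad 
D^\top\begin{bmatrix}\eta\\b\end{bmatrix}=\begin{bmatrix}\zeta\\a\end{bmatrix}.
$$
Let $A_D=A+BD_{11}C$. Since $\operatorname{sa}(A_D)\le\alpha_{\mathbb R}\le\beta$, the scalar function
$$
H(s)=D_{22}+D_{21}C(sI-A_D)^{-1}BD_{12}
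$$
is holomorphic for $\operatorname{Re}s>\beta$. The equations for $D$, together with (7) and $\eta=B^\top X\xi$, give
$$
(s_0I-A_D)\xi=BD_{12}a,\qquad \xi^*X(s_0I-A_D)=\bar b\,D_{21}C .
$$
The first identity shows that $BD_{12}\ne0$ and $H(s_0)=b/a=-i$. Together, the two identities give $\bar b\,H'(s_0)\,a=-\tau$, that is, $H'(s_0)=iK/\omega$. Define
$$
W(s)=s\,\frac{1-H(s)}{1+H(s)} .
$$
Since $W'/W=1/s-2H'/(1-H^2)$, the identities (8) hold.

It remains to determine the range. Fix $s$ with $\operatorname{Re}s>\beta$ and define real signals by
$$
x(t)=\operatorname{Re}\big(e^{st}(sI-A_D)^{-1}BD_{12}\big),\qquad a_s(t)=\operatorname{Re}e^{st},\qquad 
\begin{bmatrix}w\\b_s\end{bmatrix}=D\begin{bmatrix}Cx\\a_s\end{bmatrix}.
$$
They satisfy $\dot x=Ax+Bw$ and $b_s=\operatorname{Re}(H(s)e^{st})$. Since $D$ is a contraction,
$$
\sigma(x,w)\ge b_s^2-a_s^2 .
$$
Also $\limsup t^{-1}\log|x(t)|=\operatorname{Re}s>\beta$, because $BD_{12}\ne0$. By Property 1, no value of $x_q(0)$ makes this trajectory valid on $[0,\infty)$.

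If $H(s)=\pm1$, then $\sigma\ge0$, a contradiction. So $W$ has neither a zero nor a pole at $s$.

If $W(s)=-k$ with $k>0$, then $s(H(s)-1)=k(H(s)+1)$. The signal $p=b_s-a_s$ thus satisfies $\dot p=k(b_s+a_s)$, so that
$$
b_s^2-a_s^2=\frac{d}{dt}\,\frac{p^2}{2k}.
$$
The choice $x_q(0)=p(0)^2/(2k)$ makes the trajectory valid, again a contradiction. ∎

### 3.2 Lower Bound

**Theorem 2 (Factor two).** Let the system be unstable and satisfy Assumption 1. Every peak with $\omega>0$ satisfies
$$
\frac{\tau}{\tau+\nu}\,\alpha\le\beta\le\alpha. \tag{9}
$$
Whether or not such a peak exists,
$$
\frac{\alpha}{2}<\beta\le\alpha\qquad\text{and}\qquad r(t)\le r^\cap(t)\le c\,r(t)^2\quad(t\ge0).
$$

*Proof.* For (9) we may assume $\delta=\alpha-\beta>0$. Take $W$ from Lemma 2 and define
$$
U(s)=2\operatorname{Arg}(s-\beta)-\operatorname{Arg}W(s)\qquad(\operatorname{Re}s>\beta).
$$
This function is bounded and harmonic, and $U(\bar s)=-U(s)$. Its boundary values $U(\beta+it)$ exist almost everywhere. They are nonnegative for $t>0$, since the first term tends to $\pi$ and $\operatorname{Arg}W<\pi$.

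The Poisson formula and the symmetry of $U$ give, for $d>0$,
$$
\frac{U(\beta+d+i\omega)}{d}=\frac{4\omega}{\pi}\int_0^\infty\frac{t\,U(\beta+it)\,dt}{(d^2+(\omega-t)^2)(d^2+(\omega+t)^2)} .
$$
The right-hand side is nonnegative and nonincreasing in $d$. Writing $\partial$ for the derivative with respect to $\operatorname{Re}s$, we obtain at $d=\delta$
$$
U(s_0)\ge0,\qquad \delta\,\partial U(s_0)\le U(s_0). \tag{10}
$$

Define $\psi,\chi\in(0,\pi/2)$ by $\tan\psi=\alpha/\omega$ and $\tan\chi=\delta/\omega$. By (8), $\operatorname{Arg}W(s_0)=\pi-\psi$, so $U(s_0)=\psi-2\chi$. Moreover,
$$
\partial U(s_0)=\operatorname{Im}\Big(\frac{2}{s_0-\beta}-\frac1{s_0}+\frac{iK}{\omega}\Big)=\frac{K+\cos^2\psi-2\cos^2\chi}{\omega}.
$$
Thus (10) says that $\chi\le\psi/2$ and
$$
(K+1)\tan\chi\le\psi-2\chi+\sin2\chi+\sin^2\psi\,\tan\chi .
$$
The derivative of the right-hand side with respect to $\chi$ is $(\sin^2\psi-\sin^22\chi)/\cos^2\chi$. It is nonnegative on $[0,\psi/2]$. Evaluating the right-hand side at $\psi/2$ therefore gives
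$$
(K+1)\tan\chi\le\sin\psi\,(2-\cos\psi)\le\tan\psi .
$$
Hence $(K+1)\delta\le\alpha$, which is (9).

If some peak has $\omega=0$, then $\beta=\alpha$ by Property 5. Otherwise (9) and $\nu<\tau$ give $\beta>\alpha/2$. The bounds on the radii follow from Theorem 1 and Properties 1 and 3. ∎

## 4. Exact Growth Rate

This section identifies two situations in which one side of (9) is exact. Both proofs rest on the fact that a trajectory growing almost at rate $\alpha$ stays close, after normalization, to a solution of $\dot y=Fy$.

### 4.1 Normalized Trajectories

**Lemma 3.** Let $L,\varepsilon>0$ and $\Lambda=(\alpha-\beta)L+\varepsilon$. There is a continuous $y:[0,L]\to\mathbb R^n$ with $|y|_X\le1$ such that
$$
\alpha\int_0^L(1-|y|_X^2)\,dt\le\Lambda, \tag{11}
$$
$$
\max_{0\le t\le L}|y(t)-e^{Ft}y(0)|\le e^{\|F\|L}\Big(\|B\|\sqrt{2L\Lambda}+\|X^{-1}\|^{1/2}\Lambda\Big). \tag{12}
$$

*Proof.* Since $S(L)\ge e^{\beta L}$, some valid trajectory has $V(0)\le1$ and $V(L)\ge e^{2(\beta L-\varepsilon)}$. As $\dot V\le2\alpha V$, we have $V>0$ on $[0,L]$. Put
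$$
y=\frac{x}{\sqrt V},\qquad \tilde v=\frac{v}{\sqrt V},\qquad \ell=\alpha(1-|y|_X^2)+\tfrac12|\tilde v|^2 .
$$
Validity gives $|y|_X\le1$, so both terms of $\ell$ are nonnegative. By (5),
$$
\tfrac12\tfrac{d}{dt}\log V=\alpha-\ell,\qquad \dot y=Fy+B\tilde v+\ell y .
$$
The first equation yields $\int_0^L\ell\le\Lambda$, and hence (11). It also yields $\int_0^L|\tilde v|\le\sqrt{2L\Lambda}$. Variation of constants in the second equation gives (12). ∎

### 4.2 Equality of the Rates

**Theorem 3 (Equality).** Let the system be unstable and satisfy Assumption 1. The following are equivalent:

1. $\beta=\alpha$;
2. $\alpha_{\mathbb R}=\alpha_{\mathbb C}$;
3. some peak has $\omega=0$, or has $\omega>0$ and $\nu=0$.

If they fail, then for all large $t$ the projection of $\Pi^\cap(t)$ on the $x$-space contains a point at distance at least $ce^{\alpha t}$ from the projection of $\mathcal R(t)$.

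*Proof.* Property 5 gives $3\Rightarrow2$, and Property 1 gives $2\Rightarrow1$.

Assume $\beta=\alpha$. Apply Lemma 3 with $L=1$ and $\varepsilon\to0$, and let $y_0$ be a limit point of the vectors $y(0)$. By (11) and (12), $|e^{Ft}y_0|_X^2=1$ on $[0,1]$. By analyticity, this holds for all real $t$.

A solution of $\dot y=Fy$ that is bounded on $\mathbb R$ is a finite sum
$$
e^{Ft}y_0=\sum_\omega e^{i\omega t}\xi_\omega,\qquad F\xi_\omega=i\omega\xi_\omega,\qquad \xi_{-\omega}=\bar\xi_\omega .
$$
Take the largest $\omega$ with $\xi_\omega\ne0$. It is nonnegative and defines a peak by Property 2. If $\omega>0$, the coefficient of $e^{2i\omega t}$ in the constant function $|e^{Ft}y_0|_X^2$ is $\xi_\omega^\top X\xi_\omega$. So $\nu=0$, which proves $1\Rightarrow3$.

If $\beta<\alpha$, then $r(t)=o(e^{\alpha t})$, and the last claim follows from Theorem 1. ∎

Thus, if constant real feedback cannot attain the rate of the paraboloids, no valid disturbance can attain it or even approach it. In this class of systems, any hypothesis that ensures $\Pi^\cap(t)=\mathcal R(t)$ for all $t$ must imply $\alpha_{\mathbb R}=\alpha_{\mathbb C}$.

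### 4.3 Rate near the Stability Threshold

**Theorem 4 (Threshold law).** Let $(A,B,C)$ satisfy Assumption 1 with $\alpha_{\mathbb C}=0$. Suppose that its peak is unique up to scaling of $\eta$, and that $\omega>0$. For any sequence of unstable systems $(A_k,B_k,C_k)\to(A,B,C)$,
$$
\frac{\beta_k}{\alpha_k}\longrightarrow\rho:=\frac{\tau}{\tau+\nu}.
$$

*Proof.* For large $k$ the systems are minimal, and $\alpha_k\to0$. By (5), every trajectory of system $k$ satisfies
$$
\tfrac{d}{dt}|x|_{X_k}^2\le2\alpha_k|x|_{X_k}^2+|w|^2 .
$$
Steering from the origin in unit time gives $X_k\preceq e^{2\alpha_k}\Gamma_k^{-1}$, where $\Gamma_k$ is the controllability Gramian on $[0,1]$. So $(X_k)$ is bounded.

It suffices to prove $\theta=\rho$ along any subsequence on which $\beta_k/\alpha_k\to\theta$ and $X_k$ converges. The limit of $X_k$ solves (4) for the limit system, and we use it as $X$. Then $X\succ0$ and $F_k\to F$.

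*Lower bound.* Choose peaks with $|\xi_k|=1$. Since $F_k\xi_k=i\omega_k\xi_k$, a further subsequence converges to an eigenpair of $F$ with imaginary eigenvalue. By Property 2 and uniqueness, $\omega_k\to\omega$ and $\tau_k/(\tau_k+\nu_k)\to\rho$. Theorem 2 gives $\theta\ge\rho$.

*Upper bound.* Fix $L$ and apply Lemma 3 to system $k$ with $\varepsilon=\alpha_k^2$. Then $\Lambda_k\to0$ and $\Lambda_k/\alpha_k\to(1-\theta)L$. A subsequential limit gives a solution of $\dot y=Fy$ with
$$
|y|_X\le1\ \text{ on }[0,L],\qquad \int_0^L|y|_X^2\,dt\ge\theta L. \tag{13}
$$

Let $m(y_0)$ be the mean of $|e^{Ft}y_0|_X^2$ over $[0,\pi/\omega]$. Consider the decreasing compact sets
$$
\mathcal K_N=\{y_0:\ |e^{Ft}y_0|_X\le1\text{ for }|t|\le N\}.
$$
A point of their intersection has an orbit bounded on $\mathbb R$. By uniqueness of the peak, it equals $\operatorname{Re}(\lambda\xi)$ for some $\lambda\in\mathbb C$, and then
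$$
|e^{Ft}y_0|_X^2=\tfrac12|\lambda|^2\tau+\tfrac12\operatorname{Re}\big(\lambda^2e^{2i\omega t}\,\xi^\top X\xi\big).
$$
The maximum of this function is $|\lambda|^2(\tau+\nu)/2\le1$. Hence $m(y_0)=|\lambda|^2\tau/2\le\rho$.

Given $\varepsilon'>0$, compactness provides $N$ with $m\le\rho+\varepsilon'$ on $\mathcal K_N$. Take $L=2N+j\pi/\omega$ in (13), with $j$ a positive integer. Since $y(t)\in\mathcal K_N$ for $N\le t\le L-N$,
$$
\theta L\le2N+(\rho+\varepsilon')\,j\pi/\omega .
$$
Letting $j\to\infty$ and then $\varepsilon'\to0$ gives $\theta\le\rho$. ∎

## 5. Examples

Two planar systems show that the constant in Theorem 2 cannot be improved and that the condition $Q\succeq0$ cannot be removed.

### 5.1 An Oscillator

For $\mu>1$ and $\varepsilon\ge0$, let
$$
A=\begin{bmatrix}\varepsilon-1&\mu\\-\mu&\varepsilon-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&-1\end{bmatrix}.
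$$
This is a minimal realization of $G(s)=2\mu/((s+1-\varepsilon)^2+\mu^2)$, and
$$
|G(\varepsilon+i\omega)|^2=\frac{4\mu^2}{4\mu^2+(\omega^2-\mu^2+1)^2}.
$$
Hence $\alpha_{\mathbb C}=\varepsilon$, and the only peak frequency is $\omega=\sqrt{\mu^2-1}$. With $\eta=1$ we find $\zeta=(1-i\omega)/\mu$, $\tau=1$ and $\nu=1/\mu$. Theorems 2, 3 and 4 give
$$
\frac{\mu}{\mu+1}\le\frac{\beta}{\alpha}<1\quad\text{for every }\varepsilon>0,\qquad 
\lim_{\varepsilon\downarrow0}\frac{\beta}{\alpha}=\frac{\mu}{\mu+1}. \tag{14}
$$
For $\mu=2$ and small $\varepsilon$, every constant real feedback is stable, since $\alpha_{\mathbb R}=\varepsilon-1$. The reachable set nevertheless grows at a rate close to $2\varepsilon/3$, while the intersection of the paraboloids grows at rate $\varepsilon$.

**Corollary 1 (Sharpness).** Over unstable systems satisfying Assumption 1, the infimum of $\beta/\alpha$ is $1/2$. It is not attained, and it is approached with two states and one disturbance. In particular, no smaller universal exponent can replace $2$ in $r^\cap\le c\,r^2$. Moreover, $\Pi^\cap(t)\ne\mathcal R(t)$ for all large $t$ on a nonempty open set of triples $(A,B,C)$.

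*Proof.* Use Theorem 2 and let $\mu\downarrow1$ in (14). For the last claim, minimality and the inequality $\max(0,\alpha_{\mathbb R})<\alpha_{\mathbb C}$ are open conditions. They hold in this example for $\varepsilon>0$, and Theorem 3 applies. ∎

### 5.2 An Indefinite Constraint

Let $\varepsilon=e^{-2\pi}/2$, $\kappa=\varepsilon^2/4$ and $R=\operatorname{diag}(1,-\kappa)$. Let $\Omega$ be the planar rotation by $\pi/2$. In the form (1), take
$$
\dot x=(I+\Omega)x+\varepsilon w,\qquad \sigma(x,w)=2x^\top R\big((I+\Omega)x+\varepsilon w\big)-|w|^2,
$$
with $\mathcal P_0=\{|x|^2+x_q\le1\}$. The system is controllable and $M_w=-I$, but $Q$ is indefinite.

**Property 6.** For this system, $r$ is bounded on $[0,\infty)$, whereas $r^\cap(T)\ge e^T/2$ for all $T\ge1$.

*Proof.* Since $\sigma=\frac{d}{dt}(x^\top Rx)-|w|^2$, valid trajectories from $\mathcal P_0$ satisfy
$$
0\le x_q(t)+\int_0^t|w|^2\le1+x_1(t)^2-\kappa x_2(t)^2. \tag{15}
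$$
They also satisfy $\frac{d}{dt}(|x|^2+x_q)\le c|x|^2$, so $r$ is bounded on $[0,2\pi]$.

Let $T\ge2\pi$ and $|x(T)|\ge1$. Backward integration, the Cauchy–Schwarz inequality and (15) give
$$
|x(t)-e^{(I+\Omega)(t-T)}x(T)|\le\varepsilon|x(T)|\qquad(T-2\pi\le t\le T).
$$
On this interval, $e^{(I+\Omega)(t-T)}x(T)$ makes a full turn and has norm at least $2\varepsilon|x(T)|$. Thus $x_1$ changes sign, while $|x(t)|\ge\varepsilon|x(T)|$. At a zero of $x_1$, (15) gives $\kappa\varepsilon^2|x(T)|^2\le1$. Together with (15) at time $T$, this bounds $r$.

Now fix $T\ge1$. Put $\vartheta=t-T$, $y=\frac12e^t(\cos\vartheta,\sin\vartheta)^\top$ and $\varphi=\min(1,T-t)$. The signals
$$
x^\pm=y\pm\sqrt\kappa\,\varphi\,\Omega y,\qquad w^\pm=\pm\tfrac12\dot\varphi\,\Omega y
$$
solve the dynamics, and $x^\pm(T)=y(T)$. The mean of $(x^\pm)^\top Rx^\pm$ is
$$
\bar R(t)=|y|^2\big[(1-\kappa^2\varphi^2)\cos^2\vartheta-\kappa(1-\varphi^2)\sin^2\vartheta\big].
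$$
Choose $x_q^\pm(0)=\bar R(0)\in[0,1/4]$. Both initial states lie in $\mathcal P_0\cap\mathcal Z_+$, and $\bar x_q(t)=\bar R(t)-\int_0^t|w^+|^2$.

For $t\le T-1$ we have $\varphi=1$ and $w^\pm=0$, so $\bar x_q\ge0$. For $T-1\le t\le T$,
$$
\bar x_q(t)\ge|y(t)|^2\big(\cos^21-\kappa-\tfrac18\big)>0 .
$$
Property 3 gives $r^\cap(T)\ge|y(T)|=e^T/2$. ∎

## 6. Conclusion

For unstable minimal systems with a norm-bound IQC, the paraboloids of [1] grow at the complex spectral value set abscissa. Time-varying scalings and intersections cannot lower this rate. It is less than twice the true rate, and it equals the true rate exactly when a constant real feedback attains it. The two numbers in (6), computed at one frequency, bound the loss and determine it to first order at a threshold with a single peak.

We do not have a formula for $\beta$ away from the threshold when $\alpha_{\mathbb R}<\alpha_{\mathbb C}$. In that case, an enclosure with the right rate must exclude the endpoints of the pairs in Property 3. Scalings that depend on the state, rather than on time alone, are natural candidates.
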